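\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,paralist}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\def\mb{\mathbf}
\def\mc{\mathcal}
\def\R{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{Acceleration without Smoothness under Sector-Bound Nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantizers and other monotone sector-bound nonlinearities generate convex costs that are not smooth, so the usual theory of momentum does not apply. This work determines when a sector bound alone permits acceleration. We consider convex costs on Euclidean space for which $(F(x)-F^*)^{1/p}$ lies within a factor $K$ of $\|B(x-x^*)\|_X$, where $X$ is a Banach space and $B$ is an unknown, arbitrarily ill-conditioned linear map. The classical dimension-free rate after $T$ subgradient queries is $T^{-1/2}$. (i) If $X$ is super-reflexive, a projection algorithm that stores $O(\log T)$ vectors and knows only $F^*$ attains $T^{-1/2-c}$ with $c>0$, for every $K$. (ii) If $X$ is not super-reflexive and $K\ge23$, no deterministic method beats $T^{-1/2-o(1)}$. (iii) For quadratic sectors, the optimal gap $F-F^*$ is $T^{-1-\frac2\pi\arcsin(1/K)}$ up to logarithmic factors. The first algorithm also runs over switching weight-balanced networks with locally non-convex costs.
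\end{abstract}

\begin{highlights}
\item Cuts at dyadic averages of past iterates accelerate black-box non-smooth convex optimization.
\item Polynomial acceleration is possible for every sector width exactly when the sector has super-reflexive shape.
\item The optimal exponent is found for convex costs lying between two multiples of an unknown quadratic.
\end{highlights}

\end{frontmatter}

\section{Introduction}\label{sec_intro}
Signals in learning and networked control often pass through nonlinear devices before they reach the optimizer. Doostmohammadian and Rabiee \cite{DR} model these devices as monotone sector-bound maps, with logarithmic quantization as the main example. They add momentum to a gradient-tracking algorithm and observe faster convergence in simulations, but derive no accelerated rate. Behind this observation lies a basic question. A monotone sector-bound map is a subgradient of a convex potential that lies between two quadratics and may have infinitely many kinks. Can such a two-sided bound replace smoothness as the source of acceleration?

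The existing literature suggests a negative answer. For Lipschitz convex costs the rate $T^{-1/2}$ is optimal \cite{NY}. Closest to our setting, Goujaud, Taylor and Dieuleveut \cite{GTD} show that under a quadratic upper bound no method improves on the unaccelerated rate $1/T$. Faster rates are known under smoothness or H\"older smoothness \cite{Nes83,Lan}, for piecewise smooth costs \cite{LZ}, for gauges of smooth or strongly convex sets \cite{LG}, and locally for sharp semismooth costs \cite{CD}. Smoothing \cite{Nes05} requires access to the inner structure of the cost. For the classes studied here, we know of no dimension-free black-box guarantee with a better exponent than that of the subgradient method.

In this paper we show that the answer depends on the \emph{shape} of the sector. We assume that $(F(x)-F^*)^{1/p}$ lies within a factor $K$ of $\|B(x-x^*)\|_X$, and denote by $\mc E_T$ the least worst-case value of this quantity after $T$ queries. The contributions are the following.
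\begin{enumerate}[(i)]
\item If $X$ has an equivalent uniformly convex norm, then $\mc E_T=O(T^{-1/2-c})$ with $c>0$, for every $K$ and $p$ (Theorem~\ref{thm_up}). One algorithm achieves this without knowing $X$, $B$, $K$ or $p$.
\item For every other $X$, $\mc E_T\ge T^{-1/2-o(1)}$ once $K\ge23$ (Theorem~\ref{thm_low}). Thus the condition in (i) is necessary and sufficient.
\item For Hilbert space and $1\le p\le2$, the exact exponent is $\frac12+\frac1\pi\arcsin\frac1K$ (Theorems~\ref{thm_mom} and~\ref{thm_hil}). Every $K>1$ therefore destroys part of the acceleration, even with exact subgradients of a convex cost, and no finite $K$ destroys all of it.
\item The gain in (i) persists when $F^*$ is unknown, in the linearly convergent regime, and over switching weight-balanced (WB) digraphs (Corollary~\ref{cor_ext}).
\end{enumerate}
Uniform convexity also appears in the theory of mirror descent \cite{SST,AGJ}. There it is a property of a known norm on the domain, used to build a proximal function. Here the domain is always Euclidean, and $X$ describes level sets that the algorithm does not know.

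Several ingredients are classical. Projection onto cuts comes from Polyak \cite{Pol} and from level and minorant methods \cite{LNN,DB}. Repeated halving under uniform convexity is the idea behind Kakutani's Banach--Saks theorem \cite{Kak} and the Gurarii--James estimates for bases \cite{GG,Jam}. Our step is to enforce its hypothesis by querying dyadic averages. Fractional-order feedback goes back to Bode \cite{Bode}, and the phase-shifted test sequence in Theorem~\ref{thm_mom} resembles Kaplan's argument \cite{Kap}. The lower bounds use the resisting oracle of \cite{NY}, power weights as in \cite{Bab,HS}, and Rademacher signs on Brunel--Sucheston sequences as in \cite{OR}.

Section~\ref{sec_prob} formulates the problem. Section~\ref{sec_alg} gives the algorithms and their rates, Section~\ref{sec_low} constructs the worst-case examples, and Section~\ref{sec_con} concludes.

\textit{Notations:} The recurring symbols are listed in Table~\ref{tab_not}.
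\begin{table}[h]
\centering
\caption{Main symbols}\label{tab_not}
\begin{tabular}{cl}
\hline\hline
\textbf{Symbol}&\textbf{Description}\\ \hline
$\|\cdot\|$, $\|\cdot\|_X$ & Euclidean norm, norm of the real Banach space $X$\\
$F$, $f_i$ & global cost, local cost at node $i$\\
$x^*$, $F^*$ & a minimizer, the optimal value\\
$N$, $K$, $p$ & shape, width and degree of the sector\\
$R$ & upper bound on $\|x_1-x^*\|$\\
$\alpha$, $\beta$ & step size, order of the momentum\\
\hline\hline
\end{tabular}
\end{table}

\section{Terminology and Problem Statement}\label{sec_prob}
We consider
\begin{align}
\min_{x\in\R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x).
\end{align}
The decomposition into local costs matters only in Corollary~\ref{cor_ext}(iii). Fix a Banach space $X$ and numbers $K,p\ge1$.

\begin{ass}\label{ass_sec}
The cost $F$ is convex. There is a linear map $B:\R^d\to X$ such that $N(u):=\|Bu\|_X\le\|u\|$ for all $u$, and
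\begin{align}\label{eq_sec}
K^{-p}N(x-x^*)^p\le F(x)-F^*\le N(x-x^*)^p\qquad\text{for all }x.
\end{align}
\end{ass}
Let $\mc F_p(X,K)$ be the class of these costs, in all dimensions $d$. The bound $N\le\|\cdot\|$ only fixes the scale of $F$, and $B$ may be singular.

A \emph{query} at $z$ returns $F(z)$ and some subgradient $g(z)\in\partial F(z)$, which the method does not choose. Define
\begin{align}
\mc E_T(X,K,p)=\inf\ \sup\ \big(F(\hat x)-F^*\big)^{1/p}.
\end{align}
The infimum is over deterministic methods that are given $F^*$, make $T$ queries and output $\hat x$. The supremum is over $F\in\mc F_p(X,K)$ with $\|x^*\|\le1$ and over the oracle's choices.

\begin{rem}\label{rem_ex}
Let $g_j:\R\to\R$ be non-decreasing maps with $\underline\kappa|s|^p\le sg_j(s)\le\overline\kappa|s|^p$, where $\underline\kappa>0$. Passing the residuals of a consistent linear system through these maps yields a subgradient of
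\begin{align}\label{eq_pot}
F(x)=\sum_j\int_0^{\langle b_j,x-x^*\rangle}g_j(s)\,ds .
\end{align}
After scaling, $F\in\mc F_p(\ell_p,(\overline\kappa/\underline\kappa)^{1/p})$. The nonlinearities of \cite{DR} have $p=2$, and a logarithmic quantizer of level $\rho$ gives $K=e^{\rho/2}$. Taking the differences across network links as residuals gives nonlinear consensus. A non-separable example is $\max_{j\le k}\|B_j(x-x^*)\|$, for which $X=\ell_2$, $p=1$ and $K=\sqrt k$.

The sector \eqref{eq_sec} is centred at the minimizer. It does not cover a quantizer applied to the states themselves near a non-zero optimum, as in the dynamics of \cite{DR}.
\end{rem}

\begin{ass}\label{ass_net}
In round $k$ the nodes exchange real vectors over a WB digraph with weighted degrees at most $\frac12$. Its Laplacian satisfies $u^\top L_ku\ge\|u\|^2/\chi$ for $u\perp\mb1$. At a point $z$, node $i$ can compute $f_i(z)$ and a vector $g_i(z)$ with $\frac1n\sum_ig_i(z)\in\partial F(z)$. Moreover, $|f_i(z)|+R\|g_i(z)\|\le\Gamma$ whenever $\|z-x^*\|\le R$.
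\end{ass}
The subgradient condition holds if each $f_i$ is a convex function plus a differentiable one. Thus the local costs may be both non-smooth and non-convex.

A norm is \emph{uniformly convex} if for each $\epsilon\in(0,2]$ there is $\delta(\epsilon)\in(0,1]$ such that any two points of the unit ball at distance at least $\epsilon$ have a midpoint of norm at most $1-\delta(\epsilon)$. A space $E$ is \emph{finitely representable} in $X$ if its finite-dimensional subspaces embed linearly in $X$ with distortion arbitrarily close to $1$. The space $X$ is \emph{super-reflexive} if every such Banach space $E$ is reflexive. For example, $\ell_p$ is super-reflexive exactly when $1<p<\infty$. We use three published results.

\begin{lem}\label{lem_known}
\begin{enumerate}[(a)]
\item \cite{Enf} A super-reflexive space has an equivalent uniformly convex norm, and conversely.
\item \cite{BS}, \cite[Lemma~2.2, Theorem~2.3]{OR} If $X$ is not super-reflexive, there is a space $E$, finitely representable in $X$, with a basis $(\mathsf e_j)$ that has the following property. The norm of $\sum_jc_j\mathsf e_j$ is unchanged when zeros are inserted among the coefficients, and does not increase when two adjacent coefficients are replaced by their sum.
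\item \cite{MP} A Banach space $E$ either contains every $\ell_\infty^m$ with distortion arbitrarily close to $1$, or has finite cotype. The latter means that, for some $q,C_q<\infty$, all finite families satisfy $(\sum_j\|v_j\|_E^q)^{1/q}\le C_q\,\mathbb E\|\sum_j\pm v_j\|_E$, with independent uniform signs.
\end{enumerate}
\end{lem}

\section{Accelerated Algorithms and Convergence Results}\label{sec_alg}
\subsection{Cuts at Dyadic Averages}
Each query produces a cut
\begin{align}\label{eq_cut}
H(z)=\{b:\ F(z)+\langle g(z),b-z\rangle\le F^*\},
\end{align}
which contains $x^*$. Polyak's method projects $x_t$ onto $H(x_t)$. Algorithm~\ref{alg_1} also takes a cut at the mean of the first half of each dyadic time block, and keeps it throughout the second half. Let $r(t)$ be the largest power of two dividing $t$.

\begin{algorithm}[h]
\caption{Projection with dyadic-average cuts.}\label{alg_1}
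\textbf{Given:} $x_1$, $F^*$\;
\For{$t=1,2,\dots$}{
Let $y_t$ be the mean of $x_{t-r(t)+1},\dots,x_t$\;
Query at $x_t$ and $y_t$\;
Let $x_{t+1}$ be the Euclidean projection of $x_t$ onto $H(x_t)\cap\bigcap_{s:\,s\le t<s+r(s)}H(y_s)$\;
}
\textbf{Return:} $y_T$ at any time $T=2^k$\;
\end{algorithm}

For each value of $r(s)$, at most one index $s$ is active. Hence the projection involves at most $2+\log_2t$ half-spaces. The means can be maintained with $O(\log t)$ partial sums.

The first lemma shows that cuts are deep in the unknown seminorm $N$.
\begin{lem}\label{lem_deep}
Let Assumption~\ref{ass_sec} hold and put $\theta=\frac12(2K)^{-p}$. If $\langle g(z),z-b\rangle\ge\frac12(F(z)-F^*)$, then $N(z-b)\ge\theta N(z-x^*)$.
\end{lem}
\begin{proof}
Put $z'=z+(z-b)/\theta$. By convexity and \eqref{eq_sec},
\[
N(z'-x^*)^p\ge F(z')-F^*\ge\frac{F(z)-F^*}{2\theta}\ge2^pN(z-x^*)^p .
\]
Therefore $2N(z-x^*)\le N(z'-x^*)\le N(z-x^*)+N(z-b)/\theta$.
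\end{proof}

\begin{lem}\label{lem_uc}
Let $|\cdot|$ be a uniformly convex norm, $\vartheta\in(0,1]$ and $\delta=\delta(\vartheta/2)$. If $|a-b|\ge\vartheta|a|$, then
\[
\Big|\frac{a+b}2\Big|^2\le\gamma\,\frac{|a|^2+|b|^2}2,\qquad\gamma=1-\frac{\delta^2}{16}.
\]
\end{lem}
\begin{proof}
Let $M=\max(|a|,|b|)$ and $Q=(|a|^2+|b|^2)/2\le M^2$. If $|a|$ and $|b|$ differ by at least $\delta M/2$, the triangle inequality bounds the left side by $Q-(|a|-|b|)^2/4\le\gamma Q$.

Otherwise both norms are at least $(1-\delta/2)M$, so $|a-b|\ge\vartheta M/2$. The midpoint then has norm at most $(1-\delta)M\le(1-\delta/2)^2M\le(1-\delta/2)\sqrt Q$.
\end{proof}

\begin{theorem}\label{thm_up}
Let $X$ be super-reflexive and $K,p\ge1$. There are $C,c>0$, depending only on $X,K,p$, such that for every $F\in\mc F_p(X,K)$ and every $T=2^k$, Algorithm~\ref{alg_1} satisfies
\begin{align}\label{eq_rate}
\big(F(y_T)-F^*\big)^{1/p}\le N(y_T-x^*)\le\frac{CR}{T^{1/2+c}} .
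\end{align}
In particular, $\mc E_T(X,K,p)=O(T^{-1/2-c})$.
\end{theorem}
\begin{proof}
Let $\mc B$ be the Euclidean ball of radius $R$ about $x^*$. We use only two properties of the closed convex set $H(z)$ at each query point $z\in\mc B$:
\begin{align}\label{eq_prop}
x^*\in H(z),\qquad N(z-b)\ge\theta N(z-x^*)\ \text{ for all }b\in H(z)\cap\mc B .
\end{align}
The second follows from Lemma~\ref{lem_deep}. Write $e_t=x_t-x^*$.

\textbf{Step I: the total error is bounded.} Projection onto a closed convex set containing $x^*$ gives $\|e_{t+1}\|^2\le\|e_t\|^2-\|x_{t+1}-x_t\|^2$. By induction, all iterates and their means lie in $\mc B$. Since $x_{t+1}\in H(x_t)$ and $N\le\|\cdot\|$, we have $\|x_{t+1}-x_t\|\ge\theta N(e_t)$. Hence
\begin{align}\label{eq_fejer}
\sum_{t=1}^TN(e_t)^2\le R^2/\theta^2 .
\end{align}

\textbf{Step II: the two halves of every block are separated.} Let $e_I$ be the mean of $e_t$ over a set $I$ of times. Consider a dyadic block $I=(2jr,(2j+2)r]\subseteq(0,T]$, where $r$ is a power of two, with halves $I^-$ and $I^+$. The last time in $I^-$ is $s=(2j+1)r$, and $r(s)=r$. Thus $e_{I^-}=y_s-x^*$.

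The cut $H(y_s)$ is active when $x_{s+1},\dots,x_{s+r}$ are computed, so it contains their mean. By \eqref{eq_prop},
\begin{align}\label{eq_sep}
N(e_{I^-}-e_{I^+})\ge\theta N(e_{I^-}).
\end{align}

\textbf{Step III: every scale contracts.} By Lemma~\ref{lem_known}(a), there is a uniformly convex norm with $\|\cdot\|_X\le|\cdot|\le D\|\cdot\|_X$. Apply Lemma~\ref{lem_uc} with $\vartheta=\theta/D$. By \eqref{eq_sep},
\[
|Be_I|^2\le\gamma\,\frac{|Be_{I^-}|^2+|Be_{I^+}|^2}2 .
\]
Iterating through the $k$ levels and using \eqref{eq_fejer} gives
\[
N(y_T-x^*)^2\le\frac{\gamma^k}T\sum_{t=1}^T|Be_t|^2\le\frac{\gamma^kD^2R^2}{\theta^2T}.
\]
This is \eqref{eq_rate} with $C=D/\theta$ and $c=\frac12\log_2(1/\gamma)$.
\end{proof}

For $0<\epsilon\le R^p$, let $T_\epsilon$ be the least power of two with $(CRT_\epsilon^{-1/2-c})^p\le\epsilon$. Then $T_\epsilon=O\big((R^p/\epsilon)^{2/(p(1+2c))}\big)$, whereas the classical exponent is $2/p$.

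\begin{cor}\label{cor_ext}
Under the hypotheses of Theorem~\ref{thm_up}, the following hold.
\begin{enumerate}[(i)]
\item If $C,c,p,R$ are known but $F^*$ is not, $O(T_\epsilon)$ queries find a point with gap $F-F^*\le\epsilon$.
\item If $N(u)\ge\|u\|/\kappa$ for $u\perp\ker B$, restarting reduces the distance to the solution set by a factor $\epsilon\le\frac12$ in $O(\kappa^{2/(1+2c)}\log(1/\epsilon))$ queries.
\item Under Assumption~\ref{ass_net}, with $x_1$, $F^*$ and the parameters known to all nodes, they find a common point with gap at most $2\epsilon$. This takes $2T_\epsilon$ local evaluations per node and $O(T_\epsilon\,\chi\log(2n+n\Gamma/\epsilon))$ communication rounds.
\end{enumerate}
\end{cor}
\begin{proof}
Call a cut at $z$ \emph{$\epsilon$-accurate} if it contains $x^*$ and its points $b\in\mc B$ satisfy $F(z)+\langle g(z),b-z\rangle\le F^*+\epsilon/2$. With such cuts, some point queried in the first $T_\epsilon$ steps has gap at most $\epsilon$. Otherwise Lemma~\ref{lem_deep} gives \eqref{eq_prop} at every query, and \eqref{eq_rate} is a contradiction.

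(i) Maintain an interval $[l,l+\omega]$ containing $F^*$ and a point of value at most $l+\omega$. Start with $[F(x_1)-R^p,F(x_1)]$. Run $T_{\omega/2}$ steps from $x_1$, with $l+\omega/4$ in place of $F^*$ in \eqref{eq_cut}, and stop early if an intersection is empty. If a value at most $l+3\omega/4$ is found, lower the upper endpoint to $l+3\omega/4$. If none is found, then $F^*>l+\omega/4$, since otherwise the cuts would be $\omega/2$-accurate. In that case raise the lower endpoint to $l+\omega/4$. The width shrinks by the factor $3/4$ in each stage, and the costs of the stages sum geometrically.

(ii) Every point of the solution set $x^*+\ker B$ can serve as $x^*$, and the distance from $y_T$ to this set is at most $\kappa N(y_T-x^*)$. By \eqref{eq_rate}, the distance halves once $T^{1/2+c}\ge2C\kappa$.

(iii) Let $w_{ij}$ be the weights in round $k$. Cauchy--Schwarz and weight balance give $\|L_ku\|^2\le\frac12\sum_{i,j}w_{ij}(u_i-u_j)^2=u^\top L_ku$. Hence the doubly stochastic matrix $I-L_k$ contracts $\mb1^\perp$ by $\sqrt{1-1/\chi}$. At a common query point $z\in\mc B$, averaging for $O(\chi\log(2n+n\Gamma/\epsilon))$ rounds gives each node $F(z)$ within $\epsilon/12$ and $g(z)=\frac1n\sum_ig_i(z)$ within $\epsilon/(12R)$.

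A product of more than $2\chi\ln n$ of these matrices differs from $\mb1\mb1^\top/n$ by less than $1/n$ in norm, so all its entries are positive. Forwarding the lexicographically largest estimate for that many rounds therefore makes all estimates identical. The nodes can then perform the same step of Algorithm~\ref{alg_1}.

The estimated affine function in \eqref{eq_cut} has error at most $\epsilon/4$ on $\mc B$. Cutting at level $F^*+\epsilon/4$ is thus $\epsilon$-accurate. The nodes return the query point with the least estimated value.
\end{proof}

\begin{rem}
Part (ii) improves the classical $O(\kappa^2\log(1/\epsilon))$ bound for Polyak's method \cite{Pol,DB}. For $p=1$, part (iii) uses polynomially fewer local evaluations than the order $\epsilon^{-2}$ needed for general non-smooth distributed problems \cite{Sca}. It does not claim a better communication complexity.
\end{rem}

\subsection{Momentum for Quadratic Sectors}
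When $X$ is a Hilbert space, linear momentum with long memory attains the best exponent. Fix $0<\eta<1/(2K)$ and define $\alpha$, $\beta\in(0,\frac12)$ and the weights by
\[
\alpha=\frac{\eta^2}2,\qquad\sin\pi\beta=\frac1K-2\eta,\qquad\sum_{j\ge0}a_j\zeta^j=(1-\zeta)^{-\beta},\qquad A_t=\sum_{j<t}a_j .
\]
Bernoulli's inequality gives $A_t=\prod_{j=1}^{t-1}(1+\beta/j)\ge t^\beta$. The iteration is
\begin{align}\label{eq_mom}
y_t=\frac1{A_t}\sum_{s=1}^ta_{t-s}x_s,\qquad x_{t+1}=x_t-\alpha\sum_{s=1}^ta_{t-s}A_s\,g(y_s),
\end{align}
with output $\hat x=\sum_{t\le T}A_t^2y_t/\sum_{t\le T}A_t^2$.

\begin{theorem}\label{thm_mom}
For $F\in\mc F_2(\ell_2,K)$, the iteration \eqref{eq_mom} satisfies
\begin{align}\label{eq_momrate}
F(\hat x)-F^*\le4KR^2\eta^{-3}\,T^{-1-2\beta}.
\end{align}
Consequently, for $K>1$ and $1\le p\le2$,
\[
\mc E_T(\ell_2,K,p)=O\big(T^{-\frac12-\frac1\pi\arcsin\frac1K}\log^{3/2}T\big).
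\]
\end{theorem}
\begin{proof}
Put $e_s=x_s-x^*$ for $1\le s\le T+1$ and $v_t=A_tg(y_t)$ for $1\le t\le T$. Extend both sequences by zero to $\mathbb Z$. Let $\lambda=\cos\pi\beta$ and
\[
Y_t=\sum_{s\le t}a_{t-s}e_s,\qquad W_t=\sum_{s\ge t}a_{s-t}e_{s+1},\qquad V^2=\sum_{s\in\mathbb Z}N(e_{s+1}-e_s)^2 .
\]
Write $\|Y\|_N^2=\sum_{t\in\mathbb Z}N(Y_t)^2$. This is finite, as is $\|W\|_N$, because $\beta<\frac12$.

\textbf{Step I: the sector.} For $1\le t\le T$ we have $Y_t=A_t(y_t-x^*)$. Apply the subgradient inequality from $y_t$ to $y_t-\lambda W_t/A_t$, use \eqref{eq_sec} at both points, and multiply by $A_t^2$:
\begin{align}\label{eq_point}
K^{-2}N(Y_t)^2\le N(Y_t-\lambda W_t)^2+\lambda\langle v_t,W_t\rangle .
\end{align}
This also holds for $t\le0$, where $Y_t=0$, and for $t>T$, where $W_t=0$.

\textbf{Step II: the dynamics.} Exchanging the order of summation and using \eqref{eq_mom},
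\[
2\alpha\sum_t\langle v_t,W_t\rangle=2\sum_{s=1}^T\langle e_s-e_{s+1},e_{s+1}\rangle=2\|e_1\|^2-\sum_{s\in\mathbb Z}\|e_{s+1}-e_s\|^2 .
\]
Summing \eqref{eq_point} therefore gives
\begin{align}\label{eq_sum}
K^{-2}\|Y\|_N^2\le\|Y-\lambda W\|_N^2+\lambda\eta^{-2}(2R^2-V^2).
\end{align}

\textbf{Step III: the phase.} For $|\zeta|=1$, let $\hat e=\sum_se_s\zeta^s$ and $a=(1-\zeta)^{-\beta}$. The transforms of $Y$ and $W$ are $a\hat e$ and $\bar\zeta\bar a\hat e$. Since $|\arg a|\le\pi\beta/2$, we have $|a-\lambda\bar a|\le|a|\sin\pi\beta$. Either $|1-\zeta|\le\eta$ or $|a|\le\eta^{-1/2}$, so
\[
|a-\lambda\bar\zeta\bar a|\le|a|\sin\pi\beta+\lambda|1-\zeta||a|\le(K^{-1}-\eta)|a|+\lambda\eta^{-1/2}|1-\zeta| .
\]
The seminorm $N$ is Hilbertian. Plancherel's theorem and Cauchy--Schwarz yield
\begin{align*}
\|Y-\lambda W\|_N^2&\le\big((K^{-1}-\eta)\|Y\|_N+\lambda\eta^{-1/2}V\big)^2\\
&\le K^{-1}\big((K^{-1}-\eta)\|Y\|_N^2+\lambda^2\eta^{-2}V^2\big).
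\end{align*}
Substitution in \eqref{eq_sum} gives $\|Y\|_N^2\le2KR^2\eta^{-3}$. By convexity, $N(\hat x-x^*)^2\le\|Y\|_N^2/\sum_{t\le T}A_t^2$, and the denominator is at least $T^{1+2\beta}/2$. This proves \eqref{eq_momrate}.

For $T\ge3$ take $\eta=1/(4K\ln T)$. When $K>1$, this gives $\beta=\frac1\pi\arcsin\frac1K-O(1/\ln T)$. For $p<2$, apply the result to the convex cost $(F-F^*)^{2/p}\in\mc F_2(\ell_2,K)$.
\end{proof}

\begin{rem}
Iteration \eqref{eq_mom} uses neither function values nor inner products. For the consensus potential of Remark~\ref{rem_ex} on a fixed undirected graph, each node runs its own coordinate with one exchange per step. At the quantization level $\rho=1/64$ used in \cite{DR}, the gap is $O(T^{-1.92})$.
\end{rem}

\section{Worst-Case Examples}\label{sec_low}
\subsection{From Stopping Operators to Hard Costs}
For $u\in\R^m$ set $u_0=0$, and let $S_tu=(u_{\min(j,t)})_{j=1}^m$ be the sequence stopped at time $t$.

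\begin{lem}\label{lem_chain}
Let $m>T$, and let $N_0(u)=\|B_0u\|_X$ for a linear map $B_0:\R^m\to X$. Suppose that, for all $u$ and $1\le t\le m$,
\begin{align}\label{eq_three}
N_0(S_tu)\le KN_0(u),\qquad\mu|u_m|\le N_0(u)\le\Lambda\|u\| .
\end{align}
Then $\mc E_T(X,K,p)\ge\mu/(K\Lambda\sqrt m)$ for every $p\ge1$.
\end{lem}
\begin{proof}
For a matrix $Q$ with orthonormal columns $q_1,\dots,q_m\in\R^{2m}$, put
\[
x^*=-\frac{Q\mb1}{\sqrt m},\qquad u(x)=Q^\top(x-x^*),\qquad F(x)=\max_{1\le s\le m}\Big(\frac{N_0(S_su(x))}{K\Lambda}\Big)^p .
\]
Since $S_m$ is the identity, Assumption~\ref{ass_sec} holds with $B=B_0Q^\top/\Lambda$. Also $F^*=0$ and $\|x^*\|=1$.

We may assume that the method makes $m-1$ queries $z_1,\dots,z_{m-1}$, and we call its output $z_m$. When $z_t$ is produced, choose $q_t$ orthogonal to $z_1,\dots,z_t$ and $q_1,\dots,q_{t-1}$. Then $u_j(z_t)=1/\sqrt m$ for all $j\ge t$. Thus $S_su(z_t)=S_tu(z_t)$ for $s\ge t$, and the maximum defining $F(z_t)$ is attained at some $s\le t$.

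That term is a convex minorant of $F$, is tight at $z_t$, and depends only on $q_1,\dots,q_t$. The oracle returns its value and one of its subgradients. These answers are valid for the final $F$. At the output, $u_m=1/\sqrt m$, which gives the bound.
\end{proof}

\subsection{Quadratic Sectors}
\begin{theorem}\label{thm_hil}
For all $K,p,T\ge1$,
\[
\mc E_T(\ell_2,K,p)\ge(3K)^{-3/2}(T+1)^{-\frac12-\frac1\pi\arcsin\frac1K}.
\]
\end{theorem}
\begin{proof}
Let $m=T+1$, $\phi=\arccos(1/K)$, $\nu=2\phi/\pi<1$ and $\psi(\zeta)=(1-\zeta)^{-\nu}$. Integrals are over the unit circle with normalized measure. The function $\psi$ is integrable and has mean $1$. Its Fourier coefficients are real and vanish at negative indices. Moreover, $|\arg\psi|\le\phi$. Define the Hilbertian norm
\[
N_0(u)^2=\int\operatorname{Re}\psi\,|\xi|^2,\qquad\xi(\zeta)=\sum_{j=1}^m(u_j-u_{j-1})\zeta^j .
\]

\textbf{Step I: stopping.} The operator $S_t$ keeps the terms of $\xi$ of degree at most $t$. Let $\xi'$ and $\xi''$ be real polynomials of unit norm, with terms of degree $\le t$ and $>t$ respectively, and let $\sigma$ be their inner product. Since $\int\psi\,\xi''\overline{\xi'}=0$, we have $\int\psi\,\xi'\overline{\xi''}=2\sigma$. For every complex $\omega$ with $|\omega|=1$, the number
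\[
\int\psi\,|\xi'+\omega\xi''|^2=2(1+\sigma\bar\omega)
\]
lies in the cone $|\arg|\le\phi$. This forces $|\sigma|\le\sin\phi$. Hence $\xi'+s\xi''$ has norm at least $\cos\phi=1/K$ for all real $s$, and so $N_0(S_tu)\le KN_0(u)$.

\textbf{Step II: the upper bound.} We have $\xi=(1-\zeta)\sum_ju_j\zeta^j+u_m\zeta^{m+1}$ and $|\psi||1-\zeta|^2\le4$. Therefore $N_0(u)\le3\|u\|$.

\textbf{Step III: the last coordinate.} Let $w$ be the sequence on $\mathbb Z$ that equals $1$ on $\{1,\dots,m\}$ and falls linearly to zero in $m$ steps on each side. Its transform satisfies $\int|\hat w|^2\le3m$ and $\int|1-\zeta|^2|\hat w|^2=2/m$. H\"older's inequality gives $\int|1-\zeta|^\nu|\hat w|^2\le3m^{1-\nu}$. Since $u_m=\int\xi\overline{\hat w}$ and $|\psi|\le K\operatorname{Re}\psi$, Cauchy--Schwarz yields
\[
u_m^2\le3Km^{1-\nu}N_0(u)^2 .
\]
Now apply Lemma~\ref{lem_chain}, noting that $(1-\nu)/2=\frac1\pi\arcsin\frac1K$.
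\end{proof}

\subsection{Sectors That Are Not Super-Reflexive}
Let $E$ be the space in Lemma~\ref{lem_known}(b). For a real string $\sigma=(\sigma_1,\dots,\sigma_l)$, with $\sigma_0=\sigma_{l+1}=0$, define
\[
[\sigma]=\Big\|\sum_{j=1}^{l+1}(\sigma_j-\sigma_{j-1})\mathsf e_j\Big\|_E .
\]
Repeating an entry, including a boundary zero, leaves this norm unchanged. Deleting an entry does not increase it.

Fix $M\ge2$. A \emph{word} is a vector $y\in\R^M$, with the convention $y(0)=y(M+1)=0$. An \emph{array} is a finite list of words. Its norm is that of the string obtained by writing the words in order, separated by zeros.

\begin{lem}\label{lem_arr}
\begin{enumerate}[(a)]
\item Inserting or removing zero words preserves the norm. Replacing a word $y$ by $y\circ\tau$, where $\tau:\{1,\dots,M\}\to\{0,\dots,M+1\}$ is non-decreasing, does not increase it. In particular, words may be set to zero.
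\item Changing the signs of some words at most doubles the norm.
\item Partition the array into groups of consecutive words, and replace each word by the mean of its group. This at most doubles the norm.
\end{enumerate}
\end{lem}
\begin{proof}
The operations in (a) only repeat or delete entries. For (b), split the array into the words whose sign changes and the rest. For (c), we follow \cite[Proposition~3.a.4]{LT}. Shift each group cyclically by an arbitrary amount. The result is the sum of two arrays, each obtained by setting some words to zero and moving the others without changing their order. By (a), its norm is at most twice the original. Average over all shifts.
\end{proof}

\begin{theorem}\label{thm_low}
If $X$ is not super-reflexive, there is $c_X>0$ such that, for all $K\ge23$ and $p,T\ge1$,
\[
\mc E_T(X,K,p)\ge c_X\,T^{-1/2}\,8^{-\sqrt{\log_2(T+1)}} .
\]
\end{theorem}
\begin{proof}
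Put $h=\lceil\sqrt{\log_2(T+1)}\,\rceil$, $M=2^h$ and $m=M^h$. Then $T<m\le4^h(T+1)$. We construct a seminorm $N_0$, induced by a linear map into $E$, that satisfies \eqref{eq_three} with
\begin{align}\label{eq_goal}
K=22,\qquad\mu=2^{-h},\qquad\Lambda=O(M).
\end{align}
The implied constant depends only on $E$. Embedding the range in $X$ with distortion at most $23/22$ and applying Lemma~\ref{lem_chain} then proves the theorem.

If $E$ contains almost isometric copies of $\ell_\infty^m$, any such copy suffices. By Lemma~\ref{lem_known}(c), we may therefore assume that $E$ has finite cotype $q$.

\textbf{Step I: the construction.} For each level $0\le k<h$ and window $0\le w<M^{h-k-1}$, sample $u$ to form the word
\[
y_{k,w}(i)=u_{wM^{k+1}+iM^k}-u_{wM^{k+1}},\qquad1\le i\le M .
\]
Let $\varepsilon=(\varepsilon_0,\dots,\varepsilon_{m-1})$ range over the $J=2^m$ sign vectors. The array $Y(u)$ consists of the words
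\[
Y_{k,\varepsilon}=2^{-k}\sum_w\varepsilon_wy_{k,w},
\]
in lexicographic order of $(k,\varepsilon)$. Let $\Phi(j)$ be the norm of an array of $j$ words equal to $\mb1$. Define $N_0(u)=[Y(u)]/\Phi(J)$.

\textbf{Step II: the constants $\mu$ and $\Lambda$.} The top level has one window, and $y_{h-1,0}(M)=u_m$. Set the other levels to zero, replace each remaining word by the constant word equal to its last entry, and remove the signs. Lemma~\ref{lem_arr} gives $2^{1-h}|u_m|\le2N_0(u)$. Thus $\mu=2^{-h}$ is admissible.

For $1\le j\le J$, apply the cotype inequality to $\lfloor J/j\rfloor$ disjoint groups of $j$ words equal to $\mb1$. With Lemma~\ref{lem_arr}(a),(b), this gives $\Phi(j)\le4C_q(j/J)^{1/q}\Phi(J)$.

Let $b_\varepsilon=\sum_w\varepsilon_w\xi_w$ for a non-zero real vector $\xi$. By Hoeffding's inequality, at most $2Je^{-s^2/(2\|\xi\|^2)}$ sign vectors have $|b_\varepsilon|>s$. Decomposing into level sets, we obtain
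\begin{align}\label{eq_khin}
\big[(b_\varepsilon\mb1)_\varepsilon\big]\le2\int_0^\infty\Phi\big(\#\{\varepsilon:|b_\varepsilon|>s\}\big)\,ds\le C_E\Phi(J)\|\xi\|,
\end{align}
where $C_E$ depends only on $q$ and $C_q$. By Lemma~\ref{lem_arr}(a), the same bound holds when $\mb1$ is replaced by the indicator of one position $i$.

Split $Y(u)$ by level $k$ and position $i$. Since $\sum_wy_{k,w}(i)^2\le4\|u\|^2$, \eqref{eq_khin} gives
\[
N_0(u)\le\sum_k2^{-k}\cdot M\cdot2C_E\|u\|\le4C_EM\|u\| .
\]

\textbf{Step III: stopping.} Let $1\le t<m$ and $t_k=M^k\lfloor t/M^k\rfloor$. Write $t_{k+1}=w_kM^{k+1}$ and $t_k=t_{k+1}+i_kM^k$, with $0\le i_k<M$. At level $k$, stopping at $t$ preserves the words of windows $w<w_k$ and sets those of windows $w>w_k$ to zero. The word of window $w_k$ becomes
\[
i\mapsto y_{k,w_k}(\min(i,i_k))+(u_t-u_{t_k})1_{i>i_k} .
\]
Accordingly, $Y(S_tu)=P+U+Z$, where
\begin{align*}
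P_{k,\varepsilon}&=2^{-k}\sum_{w<w_k}\varepsilon_wy_{k,w},\\
U_{k,\varepsilon}(i)&=2^{-k}\varepsilon_{w_k}\,y_{k,w_k}(\min(i,i_k)),\\
Z_{k,\varepsilon}(i)&=2^{-k}\varepsilon_{w_k}(u_t-u_{t_k})1_{i>i_k} .
\end{align*}

Let $\varrho=[Y(u)]$. Within level $k$, the words sharing $\varepsilon_0,\dots,\varepsilon_{w_k-1}$ are consecutive. Averaging over these groups produces $P$, so $[P]\le2\varrho$. The same bound holds if $\varepsilon_{w_k}$ is also held fixed. Subtracting, the array $U'$ with words $2^{-k}\varepsilon_{w_k}y_{k,w_k}$ has norm at most $4\varrho$. Lemma~\ref{lem_arr}(a) then gives $[U]\le4\varrho$.

To bound $Z$, put $\Delta_k=y_{k,w_k}(i_k)=u_{t_k}-u_{t_{k+1}}$. Sample the words of $U'$ at $i_k$ and remove the signs. This shows that the array $G$ with words $G_{k,\varepsilon}=2^{-k}\Delta_k\mb1$ has norm at most $8\varrho$.

Let $G^{(l)}$ have the word $G_{k-l,\varepsilon}$ at position $(k,\varepsilon)$ for $k\ge l$, and zero words for $k<l$. By Lemma~\ref{lem_arr}(a), $[G^{(l)}]\le8\varrho$. Hence $\sum_{l\ge1}2^{-l}G^{(l)}$ has norm at most $8\varrho$, and its words are
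\[
2^{-k}\sum_{j<k}\Delta_j\,\mb1=2^{-k}(u_t-u_{t_k})\mb1 .
\]
Setting the first $i_k$ entries to zero and restoring the signs gives $[Z]\le16\varrho$. Altogether $[Y(S_tu)]\le22\varrho$, which establishes \eqref{eq_goal}.
\end{proof}

Theorems~\ref{thm_up} and~\ref{thm_low} together give the characterization.
\begin{cor}\label{cor_iff}
Fix $p\ge1$. For a Banach space $X$, the following are equivalent:
\begin{enumerate}[(i)]
\item $X$ is super-reflexive;
\item for every $K$, Algorithm~\ref{alg_1} satisfies \eqref{eq_rate} on $\mc F_p(X,K)$ with some $C,c>0$;
\item $\mc E_T(X,23,p)=O(T^{-1/2-c})$ for some $c>0$.
\end{enumerate}
\end{cor}

\section{Conclusions}\label{sec_con}
\subsection{Concluding Remarks}
A sector bound of arbitrary width yields polynomial acceleration precisely when its shape is super-reflexive. In that case, keeping logarithmically many cuts taken at dyadic averages suffices, and the shape need not be known. For quadratic sectors, which include the potentials of logarithmic quantizers, the optimal exponent of the gap decreases continuously from Nesterov's value $2$ to the unaccelerated value $1$ as the sector widens.

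\subsection{Future Research}
Three questions remain open. First, the exponent $c$ in Theorem~\ref{thm_up} is explicit but small, and its best value is determined here only for Hilbert space with $1\le p\le2$. Second, Theorem~\ref{thm_low} is proved for deterministic methods and $K\ge23$; we do not know whether it holds for every $K>1$. Third, the hard costs are maxima of seminorms, so the separable potentials \eqref{eq_pot} may admit better rates than the full class.

\end{document}
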